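\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lema}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\newtheorem{df}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}

\title{\bf Approximating Manneville-Pomeau Copulas\\ Uniformly in the Lag and the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

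\begin{document}
\maketitle

\begin{abstract}
Lopes and Pumi proved that, at each fixed lag, the bidimensional copula of a Manneville-Pomeau process is the uniform limit of an approximation built from one orbit. We strengthen this theorem in two ways, for every fixed parameter $s\in(0,1)$ and every strictly increasing observable. First, with $O(m\log^2m)$ operations we construct a family of copulas whose error is $O(m^{-1}\log^2m)$ simultaneously for all arguments, all lags and all dimensions. Second, in any fixed dimension, we show that the approximation from $n$ orbit points, with exact inverse branches, converges in probability uniformly over the lags up to $H_n$ if and only if $H_n=o(n^{1/s})$, and we give rates. Both results rest on the stochastic monotonicity of the time-reversed process.
\end{abstract}

\section{Introduction}

The Manneville-Pomeau (MP) transformation $T(x)=x+x^{1+s}\ (\mathrm{mod}\ 1)$ is a basic model of intermittency. Lopes and Pumi (2013) expressed the copulas of the associated processes in terms of the invariant measure, for which no closed form is known. They therefore introduced an approximation $C_{m,n}$, which uses $n$ points of an orbit and a grid of $m\ge2^h$ points when the lag is $h$. Their Theorem 5.1 (we follow the numbering of the arXiv version) says that $C_{m,n}$ converges uniformly on the unit square. It concerns two coordinates and one fixed lag, and it gives no rate.

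Much has been learned about the invariant measure itself. For maps with a neutral fixed point, Bahsoun et al.\ (2015) approximate the density in a weighted supremum norm at rate $m^{-1}\log m$. Wormell (2021) and Korepanov et al.\ (2026) reach much higher precision by means of Abel functions. For the one-dimensional empirical process, Dedecker (2010) proves a central limit theorem when $s<1/2$, and Dedecker et al.\ (2015) find the limits in $L^2$ when $s\ge1/2$, for the maps of Liverani et al.\ (1999). A good approximation to the density controls the copulas of a fixed dimension. The direct bound grows with the dimension, however, since each coordinate brings its own quantile error. General perturbation bounds for path laws, such as those of Abate et al.\ (2014), also grow with the length of the path. We know of no earlier approximation of MP copulas that is uniform in the dimension, and of no result on the orbit approximation at growing lags.

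Throughout, $s\in(0,1)$ is fixed and the observable is strictly increasing. We show that all MP copulas are generated by one function $\theta$ of one variable. Replacing $\theta$ by any measurable $\vt:[0,1]\to[0,1]$ changes each of them by at most
\[c\int_0^1\frac{|\vt(v)-\theta(v)|}{\theta(v)(1-v)}\,dv,\]
with $c$ independent of the lags and of the dimension (Theorem \ref{stab}). It follows that a relative error $\eps$ in the density costs only $O(\eps\log(1/\eps))$ in all the copulas at once (Corollary \ref{plug}). We also give a finite scheme that attains the error $O(m^{-1}\log^2m)$ in $O(m\log^2m)$ operations. Its copulas can be evaluated at a cost that is quadratic, rather than exponential, in the largest lag (Theorem \ref{main}). We then return to the orbit approximation, with exact branches and in any fixed dimension. We prove an almost sure rate, and we show that uniform convergence in probability over the lags up to $H_n$ holds exactly when $H_n=o(n^{1/s})$ (Theorem \ref{orbit}).

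Several of our tools are classical. Inducing goes back, for these maps, to Pianigiani (1980) and Thaler (1980). Cones of decreasing densities appear in Lasota and Yorke (1982) and Liverani et al.\ (1999). The martingale method is due to Gordin (1969), and the time-reversed chain of an intermittent map is studied in Dedecker et al.\ (2010). For copulas of Markov chains see Darsow et al.\ (1992), and for stochastic monotonicity see Daley (1968). The scale $n^{1/s}$ is the one suggested by the large deviation estimates of Melbourne (2009) and Pollicott and Sharp (2009) for a single observable. Compare also the Erd\H{o}s-R\'enyi laws of Haydn and Nicol (2021).

Section 2 fixes the notation. Section 3 establishes the monotone representation of the copulas, and Section 4 proves the dimension-free bound. The new approximation is constructed in Section 5, and the orbit approximation is analyzed in Section 6. Section 7 concludes.

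\section{Some Background}

Let $I=[0,1]$. The map $T$ has a unique absolutely continuous invariant probability $\mu$, which is ergodic and equivalent to Lebesgue measure (see Pianigiani (1980), Thaler (1980) and Young (1999)). We write $F(x)=\mu([0,x])$ and
\[\gamma=\frac{s}{1-s},\qquad\beta=\max\{s,1/2\}.\]
The letter $c$ and the constants implied by $O(\cdot)$ and $\asymp$ depend only on $s$, unless we say otherwise.

\begin{df}
Let $x_0$ have law $\mu$, let $x_t=T^t(x_0)$, and let $\varphi:I\to\mathbb R$ be strictly increasing. We call $X_t=\varphi(x_t)$, $t\ge0$, an \emph{MP process}.
\end{df}

The variables $U_t=F(x_t)$ are uniform, and the copula of $(X_0,\dots,X_h)$ is
\[C(\bu)=\PP(U_0\le u_0,\dots,U_h\le u_h),\qquad\bu\in I^{h+1}.\]
By stationarity, the copula of any vector $(X_{t_1},\dots,X_{t_d})$ with $t_1<\dots<t_d$ is obtained by setting some coordinates equal to $1$. For a second family $\widetilde C$ we put
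\[\|\widetilde C-C\|=\sup_{h\ge0}\ \sup_{\bu\in I^{h+1}}|\widetilde C(\bu)-C(\bu)|.\]
This one number bounds the error at all arguments, lags and dimensions.

Let $\psi$ be the inverse of $x\mapsto x+x^{1+s}$ on $[0,\infty)$. The inverse branches of $T$ are $\psi_i(x)=\psi(x+i)$, $i=0,1$. They are increasing and concave, with $1/3\le\psi_i'\le1$ on $I$. Set $a=\psi(1)$, $Y=[a,1]$, and
\[\cL_if=\psi_i'\cdot(f\circ\psi_i),\qquad\cR f=\sum_{j\ge0}\cL_0^j\cL_1f .\]
The transfer operator of $T$ is $\cL_0+\cL_1$. The values of $\cR f$ on $(0,1]$ depend only on those of $f$ on $Y$, and
\begin{equation}\label{renew}
\cR f-\cL_0\cR f=\cL_1f .
\end{equation}

A smooth function $f$ on $(0,\infty)$ is \emph{completely monotone} if $(-1)^jf^{(j)}\ge0$ for all $j\ge0$. This class is closed under sums, products and finite pointwise limits. It is also closed under $f\mapsto f\circ g$ when $g>0$ and $g'$ is completely monotone. Its nonzero members are Laplace transforms of positive measures, so they are positive and log-convex. See Schilling et al.\ (2012), Chapters 1 and 3. Taylor's formula at $x$, evaluated at $x/2$, has only nonnegative terms for such an $f$. Hence
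\begin{equation}\label{taylor}
|f^{(j)}(x)|\le j!\,(2/x)^jf(x/2).
\end{equation}

\section{Copulas and MP Processes: A Monotone Representation}

We begin with the shape of the invariant density. Its order $x^{-s}$ is well known, but we need estimates that hold uniformly along an approximating sequence.

\begin{prop}\label{dens}
Let $\rho_k=\cR^k1$. For $k\ge1$, $\rho_k$ is completely monotone and, uniformly in $k$ and in $x\in(0,1]$,
\[\rho_k(x)\asymp x^{-s},\qquad|\rho_k'(x)|\le cx^{-s-1},\qquad|\rho_k''(x)|\le cx^{-s-2}.\]
Moreover, a positive multiple $\rho$ of the density of $\mu$ satisfies $\cR\rho=\rho$ and $|\rho_k/\rho-1|\le c(2/3)^k$ on $(0,1]$.
\end{prop}

\begin{proof}
Let $w_p(x)=x^{-p}$, with $p\in\{s,1\}$. For $x\in(0,1]$, $y=\psi(x)$ and $z=y^s$,
\[(w_p-\cL_0w_p)(x)=y^{-p}\left[(1+z)^{-p}-(1+(1+s)z)^{-1}\right].\]
The bracket lies between $sz/6$ and $2z$, and $x/2\le y\le x$. Thus
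\begin{equation}\label{super}
(w_p-\cL_0w_p)(x)\asymp x^{s-p}.
\end{equation}
Since $\cL_0^jw_s$ is nonincreasing, $x\cL_0^jw_s(x)\le\int_0^{\psi^j(x)}w_s\to0$ as $j\to\infty$. Applying $\cL_0^j$ to \eqref{super} with $p=s$ and summing over $j$, we get $\sum_j\cL_0^j1\asymp x^{-s}$. So $\cR1\asymp x^{-s}$.

Let $f\ge0$ be bounded and nonincreasing on $Y$, with mean value $\bar f$ on $Y$. Then $\cR f$ is nonincreasing. It has the same mean on $Y$, because the intervals $\psi^j(Y)$, $j\ge0$, tile $(0,1]$. By \eqref{renew}, $\cR f(1)\ge\cR f(a)/3$. Therefore
\begin{equation}\label{harnack}
\bar f/3\le\cR f\le3\bar f\quad\text{on }Y.
\end{equation}
If $g$ is another such function with the same mean, then $\cR f-\bar f/3$ and $\cR g-\bar f/3$ are again such functions, with mean $2\bar f/3$. By induction, $|\cR^{k+1}f-\cR^{k+1}g|\le3(2/3)^k\bar f$ on $Y$.

Taking $f=1$ and $g=\rho_j$, we see that $\rho_k$ converges uniformly on $Y$, at rate $(2/3)^k$, to a fixed point $\rho$ of $\cR$ with $1/3\le\rho\le3$. Extend it to $(0,1]$ by $\rho=\cR\rho$. Since $\cR$ is positive, the relative error bound extends to $(0,1]$, and \eqref{harnack} gives $\rho_k\asymp\cR1\asymp x^{-s}$. By \eqref{renew}, $\rho=(\cL_0+\cL_1)\rho$, so $\rho$ is a multiple of the density of $\mu$.

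Finally, $\psi'=\kappa\circ\psi$, where $\kappa(y)=(1+(1+s)y^s)^{-1}$ is completely monotone. If $(-1)^{j-1}\psi^{(j)}\ge0$ for $1\le j\le r$, then every term of Fa\`a di Bruno's formula for $(\kappa\circ\psi)^{(r)}$ has sign $(-1)^r$. By induction $\psi'$ is completely monotone, a fact familiar from the theory of L\'evy processes. Hence $\cL_0$ and $\cL_1$ preserve complete monotonicity. The series defining $\rho_k$ has nonincreasing terms and converges on $(0,1]$, so it converges on $(0,\infty)$ to a completely monotone function. The derivative bounds follow from \eqref{taylor}.
\end{proof}

Next we introduce a class of copulas that contains both the MP copulas and our approximations.

\begin{df}
For a measurable $\vt:I\to I$, let
\[G_0^\vt(v)=\int_0^v(1-\vt),\qquad G_1^\vt(v)=1-\int_v^1\vt,\qquad K_\vt f=(1-\vt)\,f\circ G_0^\vt+\vt\,f\circ G_1^\vt.\]
For $\bu\in I^{h+1}$, let
\begin{equation}\label{rec}
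f_0=\one_{[0,u_0]},\qquad f_t=\one_{[0,u_t]}K_\vt f_{t-1},\qquad C_\vt(\bu)=\int_0^1f_h .
\end{equation}
\end{df}

Since $G_0^\vt(1)=G_1^\vt(0)$, a change of variables gives $\int K_\vt f=\int f$. So $K_\vt$ is a Markov kernel that preserves Lebesgue measure, and it is a contraction of $L^1$. The function $C_\vt$ is the distribution function of $(V_0,\dots,V_h)$, where $V_h$ is uniform and $V_h,V_{h-1},\dots,V_0$ is a Markov chain with kernel $K_\vt$. In particular, $C_\vt$ is a copula in every dimension.

Define $\theta(0)=0$ and $\theta(F(x))=\cL_1\rho(x)/\rho(x)$ for $x\in(0,1]$. We abbreviate $K=K_\theta$, $G_i=G_i^\theta$, and $b=G_0(1)=G_1(0)$.

\begin{prop}\label{mono}
Given $(U_r)_{r>t}$, the variable $U_t$ equals $G_1(U_{t+1})$ with probability $\theta(U_{t+1})$, and $G_0(U_{t+1})$ otherwise. Hence $C=C_\theta$. The function $\theta$ is nondecreasing and, for $v,v'\in(0,1]$,
\begin{equation}\label{theta}
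\theta(1)=\frac1{2+s},\qquad\theta(v)\asymp v^\gamma,\qquad\left|\log\frac{\theta(v)}{\theta(v')}\right|\le c\left|\log\frac v{v'}\right|.
\end{equation}
The operator $K$ maps nonincreasing functions to nonincreasing functions.
\end{prop}

\begin{proof}
By a change of variables, given $x_{t+1}=x$ we have $x_t=\psi_i(x)$ with probability $\cL_i\rho(x)/\rho(x)$. All later states are functions of $x_{t+1}$. The functions $F\circ\psi_i$ and $G_i\circ F$ have the same derivative and agree at $x=i$, so they coincide. This proves the first claim.

The function $g=\cL_0\rho_k$ is log-convex on $(0,\infty)$. Hence $\cL_1\rho_k(x)/\cL_0\rho_k(x)=g(x+1)/g(x)$ is nondecreasing. Its limit is $\theta/(1-\theta)$ evaluated at $F(x)$, so $\theta$ is nondecreasing.

Since $\psi_1(1)=1$, we have $\theta(1)=\psi_1'(1)=1/(2+s)$. By Proposition \ref{dens}, $\cL_1\rho/\rho\asymp x^s$, and the logarithm of this ratio is a Lipschitz function of $\log x$. Also $F(x)\asymp x^{1-s}$ and $d\log F/d\log x\asymp1$. This gives \eqref{theta}.

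If $f$ is nonincreasing and $v<v'$, then $f(G_0(v))\ge f(G_1(v))$ and $\theta(v)\le\theta(v')$. Thus
\[Kf(v)\ge(1-\theta(v'))f(G_0(v))+\theta(v')f(G_1(v))\ge Kf(v').\qedhere\]
\end{proof}

\begin{rmk}
The arXiv version of Lopes and Pumi (2013) describes the density as bounded, and its Proposition 3.4 describes the support of the copula as piecewise linear. The two propositions above show that $\rho$ is unbounded and that $G_0$ and $G_1$ are not affine. We use neither of those statements.
\end{rmk}

\section{Multidimensional Case: A Dimension-Free Bound}

The recursion \eqref{rec} applies the kernel $h$ times, so one might expect an error in $\theta$ to be multiplied by $h$. The next theorem shows that this does not happen.

\begin{thm}\label{stab}
For every measurable $\vt:I\to I$,
\[\|C_\vt-C\|\le c\int_0^1\frac{|\vt(v)-\theta(v)|}{\theta(v)(1-v)}\,dv .\]
\end{thm}

We need two lemmas. Write $\nabla f=f\circ G_0-f\circ G_1$, which is nonnegative when $f$ is nonincreasing. Since $\theta<1/2$, we have $v/2\le G_0(v)\le v$.

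\begin{lema}\label{green}
Let $\Gamma:I\to\mathbb R$ be nonincreasing, with $\Gamma-K\Gamma\le1$ on $I$. Then, for $0<v<1$,
\begin{equation}\label{g1}
\nabla\Gamma(v)\le\frac{c}{\theta(v)(1-v)}.
\end{equation}
If in addition $\Gamma-K\Gamma\ge-1$ on $I$, then
\begin{equation}\label{g2}
\Gamma(v)-\Gamma(1)\le cv^{-\gamma}\quad\text{and}\quad\nabla\Gamma(v)\le cv^{-\gamma}.
\end{equation}
\end{lema}

\begin{proof}
We have $\int_0^vK\Gamma=\int_0^{G_0(v)}\Gamma+\int_b^{G_1(v)}\Gamma$, and so
\[v\ge\int_0^v(\Gamma-K\Gamma)=\int_{G_0(v)}^v\Gamma-\int_b^{G_1(v)}\Gamma=\int_{G_0(v)}^b\Gamma-\int_v^{G_1(v)}\Gamma .\]
In the first difference, both intervals have length $\int_0^v\theta\asymp v^{1+\gamma}$. On the first of them $\Gamma\ge\Gamma(v)$, and on the second $\Gamma\le\Gamma(b)$. In the second difference, both intervals have length $\int_v^1(1-\theta)\ge(1-v)/2$. On the first of them $\Gamma\ge\Gamma(b)$, and on the second $\Gamma\le\Gamma(v)$. Therefore
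\begin{equation}\label{g3}
\Gamma(v)-\Gamma(b)\le cv^{-\gamma},\qquad\Gamma(b)-\Gamma(v)\le\frac2{1-v}.
\end{equation}
Apply the first bound at $G_0(v)$ and the second at $G_1(v)$. Since $1-G_1(v)\ge\theta(v)(1-v)$, we obtain \eqref{g1}.

Under the additional hypothesis, $(1-\theta(1))(\Gamma(b)-\Gamma(1))=K\Gamma(1)-\Gamma(1)\le1$. So $\Gamma(b)-\Gamma(1)\le2$, and \eqref{g2} follows from \eqref{g3}.
\end{proof}

\begin{lema}\label{onestep}
If $f:I\to I$ is nonincreasing, then $\|K_\vt f-Kf\|_1\le2\int_0^1|\vt-\theta|\,\nabla f$.
\end{lema}

\begin{proof}
Since $f=\int_0^1\one_{\{f>r\}}\,dr$, it suffices to treat $f=\one_{[0,u]}$. If $u<b$, write $u=G_0(z)$. Then $Kf=(1-\theta)\one_{[0,z]}$ and $\nabla f=\one_{[0,z]}$. If $u\ge b$, write $u=G_1(z)$. Then $Kf=1-\theta\one_{(z,1]}$ and $\nabla f=\one_{(z,1]}$. In either case, let $g$ be obtained from this expression for $Kf$ by replacing $\theta$ with $\vt$ and keeping $z$. Then $\|g-Kf\|_1=\int|\vt-\theta|\nabla f$.

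The functions $(1-\vt)\one_{[0,z']}$ and $1-\vt\one_{(z',1]}$, with $z'\in I$, form a family that is totally ordered pointwise. It contains both $g$ and $K_\vt f$. Since $\int K_\vt f=\int Kf$,
\[\|g-K_\vt f\|_1=\Big|\int g-\int K_\vt f\Big|=\Big|\int g-\int Kf\Big|\le\|g-Kf\|_1 .\]
The triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stab}]
Fix $h\ge1$ and $\bu\in I^{h+1}$. Let $f_t$ and $\tilde f_t$ be given by \eqref{rec} for $\theta$ and $\vt$, respectively. By Proposition \ref{mono}, each $f_t$ is nonincreasing, with values in $I$. Since $K_\vt$ is a contraction of $L^1$,
\[\|\tilde f_t-f_t\|_1\le\|\tilde f_{t-1}-f_{t-1}\|_1+\|K_\vt f_{t-1}-Kf_{t-1}\|_1 .\]
Summing over $t$ and using Lemma \ref{onestep}, we find
\[|C_\vt(\bu)-C(\bu)|\le2\int_0^1|\vt-\theta|\,\nabla\Gamma,\qquad\text{where }\Gamma=\sum_{t=0}^{h-1}f_t .\]
Now $f_t\le Kf_{t-1}$, so $\Gamma-K\Gamma\le f_0-Kf_{h-1}\le1$, whatever $h$ and $\bu$ are. The result follows from \eqref{g1}.
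\end{proof}

\section{Numerical Approximations to the MP Copulas}

By Theorem \ref{stab}, we only have to approximate $\theta$. We first obtain such an approximation from an approximate density, and then compute a suitable density on a grid.

\subsection*{From a density to the copulas}

Let $g\ge0$ be integrable on $(0,1]$, with positive integral, and put $F_g(x)=\int_0^xg/\int_0^1g$. For small $\eps>0$, let $\eta=\eps\log(1/\eps)$, and let $y_v$ be the smallest solution of $F_g(y_v)=\eps\lfloor v/\eps\rfloor$. Define the step function
\begin{equation}\label{vt}
\vt_{g,\eps}(v)=\begin{cases}0,&v<\eta,\\ \cL_1g(y_v)/g(y_v),&\eta\le v\le1-\eta,\\ 1/(2+s),&v>1-\eta.\end{cases}
\end{equation}
It is unchanged when $g$ is multiplied by a positive constant.

\begin{prop}\label{transfer}
Let $A>0$, and suppose that
\[\int_0^1|g-\rho|\le A\eps\quad\text{and}\quad|g(x)/\rho(x)-1|\le A\eps x^{s-1}\ \text{ for all }x\in(0,1].\]
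If $\eps$ is small enough, then $\vt=\vt_{g,\eps}$ is a well-defined map from $I$ to $I$, and $\|C_\vt-C\|\le c\,\eps\log(1/\eps)$. The constant and the threshold for $\eps$ depend only on $s$ and $A$.
\end{prop}

\begin{proof}
The first hypothesis gives $\|F_g-F\|_\infty\le c\eps$, and so $|F(y_v)-v|\le c\eps$. Let $\eta\le v\le1-\eta$. Then $\eps/v$ is small, and $y_v^{1-s}\asymp F(y_v)\asymp v$. The second hypothesis gives $g(y_v)=\rho(y_v)(1+O(\eps/v))$ and $\cL_1g=(1+O(\eps))\cL_1\rho$. By \eqref{theta},
\[\vt(v)=\theta(F(y_v))\,(1+O(\eps/v))=\theta(v)\,(1+O(\eps/v)).\]
In particular $\vt(v)\in I$. This range of $v$ contributes at most $c\eps\int_\eta^{1-\eta}dv/(v(1-v))\le c\eta$ to the integral in Theorem \ref{stab}. On $(0,\eta)$ the integrand equals $1/(1-v)$. On $(1-\eta,1)$ it is bounded, because $|\theta(1)-\theta(v)|\le c(1-v)$. These two intervals contribute $O(\eta)$ as well.
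\end{proof}

\begin{cor}\label{plug}
Let $f$ be measurable on $Y$, with $|f/(\alpha\rho)-1|\le A\eps$ on $Y$ for some $\alpha>0$. For small $\eps$, the function $\vt=\vt_{\cR f,\eps}$ satisfies $\|C_\vt-C\|\le c\,\eps\log(1/\eps)$, with $c=c(s,A)$. In particular, taking $g=\rho_k$ and $\eps=(2/3)^k$ in \eqref{vt} gives an error $O(k(2/3)^k)$.
\end{cor}

\begin{proof}
Since $\cR$ is positive and fixes $\rho$, we have $|\cR f/(\alpha\rho)-1|\le A\eps$ on $(0,1]$. Apply Proposition \ref{transfer} to $\cR f/\alpha$. The last claim follows from Proposition \ref{dens}.
\end{proof}

Thus the accuracy of any method that computes the density uniformly on $Y$ carries over to all lags and dimensions, at the price of one logarithm. The corollary involves the infinite series $\cR$. The scheme that follows is finite.

\subsection*{Approximating all the copulas at once}

For a large integer $m$, set
\[N=\left\lceil\frac{m\log m}{s(1-s)}\right\rceil,\qquad\xi_j=e^{-j/m},\quad0\le j\le N.\]
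Both $\xi_N^s$ and $\xi_N^{1-s}$ are at most $1/m$. In particular $\xi_N(1+\xi_N^s)\le\xi_{N-1}$, so $\xi_N\le\psi(\xi_j)<\xi_j$ for $j<N$. Write $\cA f=f-\cL_0f$, and start from $g_0=1$. Given $g_k$, let $g_{k+1}$ be the continuous function that vanishes on $(0,\xi_N]$, is affine between consecutive grid points, and satisfies
\begin{equation}\label{sweep}
\cA g_{k+1}(\xi_j)=\cL_1g_k(\xi_j),\qquad j=N-1,\dots,0.
\end{equation}
The value $g_{k+1}(\psi(\xi_j))$ is a convex combination of the $g_{k+1}(\xi_i)$ with $i\ge j$, and $\psi'(\xi_j)<1$. So the system is triangular with positive diagonal, and one sweep from left to right solves it. Finally, put
\[\vt_m=\vt_{g_k,\eps},\qquad\text{with }k=\lceil3\log m\rceil\text{ and }\eps=m^{-1}\log m.\]
We count as one operation each arithmetic operation, each comparison, and each evaluation of $\psi$ or of an elementary function.

\begin{thm}\label{main}
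For every $s\in(0,1)$ and all large $m$,
\[\sup_{h\ge0}\ \sup_{\bu\in I^{h+1}}|C_{\vt_m}(\bu)-C(\bu)|\le c\,\frac{\log^2m}{m}.\]
The function $\vt_m$ has at most $m$ steps and is computed in $O(m\log^2m)$ operations. For $h\ge1$ and $\bu\in I^{h+1}$, the value $C_{\vt_m}(\bu)$ is then computed in $O(mh^2)$ operations.
\end{thm}

\begin{proof}
The triangular structure gives a maximum principle, by induction on $j$ from $N$ down to $0$. Namely, let $f$ be continuous and affine between grid points, with $f(\xi_N)\ge0$ and $\cA f(\xi_j)\ge0$ for all $j<N$. Then $f\ge0$ on $[\xi_N,1]$. In particular every $g_k$ is nonnegative.

Let $\Pi$ denote linear interpolation on the grid, and suppose that $|f''(x)|\le cx^{-p-2}$ with $p\in\{s,1\}$. For $j<N$, the point $y=\psi(\xi_j)$ lies in a cell $[\xi_{i+1},\xi_i]$ with $i\ge j$. We have $y-\xi_{i+1}\le y/m$ and $\xi_i-y\le\xi_j-y=y^{1+s}$. Hence
\[|\cA\Pi f(\xi_j)-\cA f(\xi_j)|\le|\Pi f(y)-f(y)|\le cy^{-p-2}(y-\xi_{i+1})(\xi_i-y)\le c\,\xi_j^{s-p}/m .\]
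We apply this to $\rho_{k+1}$, for which $\cA\rho_{k+1}=\cL_1\rho_k\ge1/9$, and to $w_1$, for which \eqref{super} holds. For large $m$ we obtain, at every $\xi_j$ with $j<N$,
\begin{equation}\label{consist}
\cA\Pi\rho_{k+1}=(1+O(1/m))\,\cL_1\rho_k,\qquad\cA\Pi w_1\ge0 .
\end{equation}

Let $\delta_k=\sup_Y|g_k/\rho_k-1|$, so that $\delta_0=0$, and suppose that $\delta_k\le1$. By \eqref{sweep} and \eqref{consist}, at the same points,
\[|\cA(g_{k+1}-\Pi\rho_{k+1})|\le(\delta_k+c/m)\,\cA\Pi\rho_{k+1}.\]
On $(0,\xi_N]$ we have $g_{k+1}=0$ and $\rho_{k+1}(x)\le c_1x^{-s}\le c_1/(mx)$, with $c_1=c_1(s)$. So the maximum principle applies to the two functions
\[(\delta_k+c/m)\,\Pi\rho_{k+1}+\frac{c_1}m\,\Pi w_1\pm(g_{k+1}-\Pi\rho_{k+1}).\]
Since $\Pi\rho_{k+1}=(1+O(1/m))\rho_{k+1}$ and $\Pi w_1\le3w_1$ on $[\xi_N,1]$, we conclude that
\[|g_{k+1}(x)-\rho_{k+1}(x)|\le(\delta_k+c/m)\,\rho_{k+1}(x)+\frac c{mx},\qquad x\in(0,1].\]
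Restricting to $Y$ gives $\delta_{k+1}\le\delta_k+c/m$. By induction, $\delta_k\le ck/m\le1$ for all $k\le\lceil3\log m\rceil$.

For $k=\lceil3\log m\rceil$ we have $(2/3)^k\le1/m$. With Proposition \ref{dens}, this yields
\[|g_k(x)-\rho(x)|\le c\eps\rho(x)+\frac c{mx},\qquad x\in(0,1].\]
Dividing by $\rho$ gives the second hypothesis of Proposition \ref{transfer}. The first follows by integrating over $[\xi_N,1]$, since $\log(1/\xi_N)=O(\log m)$ and $\int_0^{\xi_N}\rho\le c/m$. This proves the error bound.

There are $O(\log m)$ sweeps, each costing $O(N)$ operations. The function $F_{g_k}$ is piecewise quadratic, so one more pass produces the $O(m/\log m)$ values of $\vt_m$. The maps $G_0^{\vt_m}$ and $G_1^{\vt_m}$ are nondecreasing and piecewise affine, and their ranges do not overlap. Hence each step of \eqref{rec} turns a step function into a step function with $O(m)$ additional breakpoints. Computing $f_t$ from $f_{t-1}$ amounts to merging ordered lists of length $O(mt)$, and the total cost is $O(mh^2)$.
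\end{proof}

\begin{rmk}
If $\varphi$ is strictly decreasing, the copulas are those of $(1-U_t)$. Reflecting the approximating vector in the same way and using inclusion-exclusion, we obtain the same bounds, multiplied by $2^d$ in dimension $d$. In that case we claim uniformity in the lags only.
\end{rmk}

\subsection*{Random variate generation and exceedance times}

The following algorithm draws exactly from $C_{\vt_m}$.
\begin{itemize}
\item[1.] Draw $V_h$ from the uniform law on $I$.
\item[2.] For $t=h,\dots,1$, set $V_{t-1}=G_1^{\vt_m}(V_t)$ with probability $\vt_m(V_t)$, and $V_{t-1}=G_0^{\vt_m}(V_t)$ otherwise.
\item[3.] Return $(V_0,\dots,V_h)$.
\end{itemize}
Uniformity in the dimension matters for questions about whole paths. Given any levels $u_0,u_1,\dots$, let $\sigma$ be the first time $t$ at which $X_t$ exceeds its $u_t$-quantile. Then $\PP(\sigma>h)=C(u_0,\dots,u_h)$. So Theorem \ref{main} gives the distribution function of $\sigma$ within $c\,m^{-1}\log^2m$, for every moving boundary and every horizon.

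\section{The Orbit Approximation at Growing Lags}

We fix $d\ge2$, and constants may now depend on $d$ as well. Let $F_n$ be the linear interpolation of the empirical distribution function of $x_0,\dots,x_{n-1}$. Almost surely, the two differ by at most $1/n$. Put $F_n^{-1}(u)=\max\{x\in I:F_n(x)\le u\}$. For lags $\bh=(h_1,\dots,h_d)$ with $0=h_1<\dots<h_d$, let $C(\cdot\,;\bh)$ be the copula of $(X_{h_1},\dots,X_{h_d})$, and let
\[C_n(\bu;\bh)=\frac1n\sum_{i=0}^{n-1}\prod_{l=1}^d\one\{T^{h_l}(x_i)\le F_n^{-1}(u_l)\}.\]
For $d=2$, this is the approximation of Lopes and Pumi with the inverse branches of $T^h$ computed exactly. Interpolated branches are treated in Remark \ref{grid}. For integers $H\ge d-1$, the error over all lags up to $H$ is
\[D_{n,H}=\max_{\bh:\,h_d\le H}\ \sup_{\bu\in I^d}|C_n(\bu;\bh)-C(\bu;\bh)|.\]

\begin{thm}\label{orbit}
Let $s\in(0,1)$ and $d\ge2$, and let $x_0$ have law $\mu$.
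\begin{itemize}
\item[\rm(a)] Almost surely, for all large $n$ and all $H$,
\[D_{n,H}\le c\,\frac{(n^\beta+H^s)\log^2n}{n}.\]
\item[\rm(b)] If $n^{\beta+\delta}\le H_n^s\le n$ for some $\delta>0$ and all large $n$, then both $nD_{n,H_n}/H_n^s$ and its reciprocal are bounded in probability.
\item[\rm(c)] $D_{n,H_n}\to0$ in probability if and only if $H_n=o(n^{1/s})$.
\end{itemize}
\end{thm}

We first collect some facts on the time spent near the neutral point. Extend $(U_t)$ to a stationary process indexed by $\mathbb Z$. Put $\cF_t=\sigma(U_r:r\ge t)$, $\omega_t=\one\{U_t>b\}$ and $z_k=G_0^k(1)$. Almost surely, $\omega_t=\dots=\omega_{t+k-1}=0$ if and only if $U_t\le z_k$. Since $z_k-z_{k+1}=\int_0^{z_k}\theta\asymp z_k^{1+\gamma}$ and $z_{k+1}\ge z_k/2$, we have $z_{k+1}^{-\gamma}-z_k^{-\gamma}\asymp1$. Hence
\begin{equation}\label{zk}
z_k^{-\gamma}\asymp k+1,\qquad z_k\asymp(k+1)^{1-1/s},\qquad z_k-z_{k+1}\asymp(k+1)^{-1/s}.
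\end{equation}
Let $\Lambda_N$ be the length of the longest run of zeros in $\omega_0,\dots,\omega_N$. A run starts either at time $0$ or just after a one. So, for $1\le k\le N+1$,
\begin{equation}\label{run}
\PP(\Lambda_N\ge k)\le z_k+N(z_k-z_{k+1})\le cNk^{-1/s}.
\end{equation}

Given $\cF_t$, the probability that $\omega_{t-1}=\dots=\omega_{t-k}=0$ is $p_k(U_t)$, where $p_k=\prod_{j<k}(1-\theta\circ G_0^j)=(G_0^k)'$ is nonincreasing. Comparing with the averages of $p_k$ over $[z_2,z_1]$ and of $p_{k-1}$ over $[z_1,z_0]$, we get, for $v\ge b=z_1$ and $k\ge1$,
\[\frac{z_{k-1}-z_k}{2(z_0-z_1)}\le\frac{p_{k-1}(b)}2\le p_k(1)\le p_k(v)\le\frac{z_{k+1}-z_{k+2}}{z_1-z_2}.\]
For a fixed time $t_*$, let $t_1>t_2>\cdots$ be the times $t\le t_*$ with $\omega_t=1$, and let $L_i=t_i-t_{i+1}$. The $t_i$ are stopping times of the reversed chain, so
\begin{equation}\label{gaps}
\PP(L_i>k\mid\cF_{t_i})\asymp k^{-1/s},\qquad k\ge1.
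\end{equation}

It is convenient to work with known margins first. Put
\[\Delta_{n,H}=\max_{\bh:\,h_d\le H}\ \sup_{\bv\in I^d}\Big|\frac1n\sum_{i=0}^{n-1}\prod_{l=1}^d\one\{U_{i+h_l}\le v_l\}-C(\bv;\bh)\Big|.\]
Taking $v_2=\dots=v_d=1$ gives the first inequality below. The second follows by taking $v_l=F(F_n^{-1}(u_l))$, because copulas are $1$-Lipschitz in each variable:
\begin{equation}\label{margins}
\|F_n-F\|_\infty\le\Delta_{n,H}+1/n,\qquad D_{n,H}\le(d+1)\Delta_{n,H}+d/n .
\end{equation}
The upper bounds in Theorem \ref{orbit} will come from the next lemma.

\begin{lema}\label{key}
Let $B=\lceil n^\beta\rceil$. For all large $n$, all $H\le n^{1/s}$ and all $y\in[B,n]$,
\[\PP\big(n\Delta_{n,H}>c\,\ell,\ \Lambda_{H+2n}\le y\big)\le n^{-2-1/s},\qquad\text{where }\ell=\frac{y\log n}{\log(ey/B)}.\]
\end{lema}

\begin{proof}
Note that $\ell\ge B\log n$ and $\ell\ge y$. Put
\[\chi(v)=\min\{1,v^{-\gamma}/B\},\qquad Z=\max_{0\le j\le H}\sum_{t=j}^{j+2n}\chi(U_t).\]
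By \eqref{zk},
\begin{equation}\label{chi}
\int_0^1\chi\asymp\sum_{k\ge1}\min\{1,k/B\}\,k^{-1/s}\le\frac{cB\log n}{n}.
\end{equation}
Indeed, the sum has order $B^{-1}$, $B^{-1}\log B$ or $B^{1-1/s}$, according as $s<1/2$, $s=1/2$ or $s>1/2$.

\emph{Step 1: a bound for $Z$.} Fix $j\le H$ and take $t_*=j+2n$ in \eqref{gaps}. If $t_{i+1}<t\le t_i$, then $U_t>z_{L_i}$, so $\chi(U_t)\le c\min\{1,L_i/B\}$. On the event $\{\Lambda_{H+2n}\le y\}$, each block $(t_{i+1},t_i]$ has at most $y+1$ points in $[j,t_*]$, and $(t_1,t_*]$ has at most $y$. On this event,
\[\sum_{t=j}^{j+2n}\chi(U_t)\le y+c\sum_{i=1}^{2n+1}W_i,\qquad W_i=\min\{y,L_i,L_i^2/B\}.\]
By \eqref{gaps} and \eqref{chi}, $(2n+1)\EE(W_i\mid\cF_{t_i})\le M$, where $M=c_0B\log n$ and $c_0=c_0(s)$. Since $0\le W_i\le y$, convexity and successive conditioning give $\EE\exp(\lambda\sum_iW_i/y)\le\exp((e^\lambda-1)M/y)$ for $\lambda>0$. Let $A\ge e^2c_0$ and choose $e^\lambda=A\ell/M$. Then
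\[\PP\Big(\sum_iW_i\ge A\ell\Big)\le\Big(\frac{eM}{A\ell}\Big)^{A\ell/y}\le n^{-A/2},\]
because $\log x\le\sqrt x$ implies $A\ell/(eM)\ge(ey/B)^{1/2}$. Taking $A$ large and summing over $j$, we obtain
\begin{equation}\label{Z}
\PP(Z>c\,\ell,\ \Lambda_{H+2n}\le y)\le\tfrac12n^{-2-1/s}.
\end{equation}

\emph{Step 2: a martingale estimate.} Let $f:I\to I$ be nonincreasing, $0\le j\le H$ and $1\le k\le B$. For $0\le i<n$, let $\zeta_i\in I$ be $\cF_{i+j+k}$-measurable, and put $\zeta_i=0$ for all other $i$. We claim that, outside an event of probability $2e^{-\lambda}$,
\begin{equation}\label{short}
\Big|\sum_i\zeta_i\big(f(U_{i+j})-K^kf(U_{i+j+k})\big)\Big|\le cZ+B\lambda .
\end{equation}
By Proposition \ref{mono}, $K^rf(U_t)-K^{r+1}f(U_{t+1})=(\theta(U_{t+1})-\omega_t)\nabla K^rf(U_{t+1})$. So the sum in \eqref{short} equals
\[R=\sum_{t=j}^{j+n+k-2}(\theta(U_{t+1})-\omega_t)\,a_t,\qquad a_t=\sum_{r=0}^{k-1}\zeta_{t-j-r}\,\nabla K^rf(U_{t+1}).\]
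Each $a_t$ is $\cF_{t+1}$-measurable and lies in $[0,B]$. Applying \eqref{g2} to $\Gamma=\sum_{r<k}K^rf$ also gives $a_t\le cU_{t+1}^{-\gamma}$. Given $\cF_{t+1}$, the $t$-th term of $R$ is therefore centered, bounded by $B$, and of variance at most $\theta(U_{t+1})a_t^2\le cB\chi(U_{t+1})$. Since $e^x\le1+x+x^2$ for $|x|\le1$, successive conditioning yields
\[\EE\exp\Big(\pm\frac RB-\frac cB\sum_{t=j}^{j+n+k-2}\chi(U_{t+1})\Big)\le1 .\]
The last sum is at most $Z$, and Markov's inequality proves \eqref{short}.

Next, \eqref{g2} applied to $\sum_{k=1}^BK^kf$ gives $B^{-1}\sum_{k=1}^B(K^kf(v)-K^kf(1))\le c\chi(v)$. The summands are nonnegative and $\int K^kf=\int f$, so
\begin{equation}\label{mix}
\frac1B\sum_{k=1}^B\Big|K^kf(v)-\int f\Big|\le c\chi(v)+c\int\chi .
\end{equation}
Suppose now that each $\zeta_i$ is $\cF_{i+j+B}$-measurable. We average \eqref{short} over $k=1,\dots,B$. All the times $i+j+k$ lie in $[j,j+2n]$, so \eqref{mix} and \eqref{chi} show that, outside an event of probability $2Be^{-\lambda}$,
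\begin{equation}\label{long}
\Big|\sum_i\zeta_i\Big(f(U_{i+j})-\int f\Big)\Big|\le cZ+cB\log n+B\lambda .
\end{equation}

\emph{Step 3: removing the coordinates one at a time.} Fix $\bh$ and $\bv$. Put $k_l=h_{l+1}-h_l$ for $l<d$. Let $P_l=K^{k_l}$ if $k_l\le B$, and $P_lf=\int f$ otherwise. Define nonincreasing functions by $f_1=\one_{[0,v_1]}$ and $f_{l+1}=\one_{[0,v_{l+1}]}P_lf_l$, and set
\[S_l=\sum_{i=0}^{n-1}f_l(U_{i+h_l})\prod_{r>l}\one\{U_{i+h_r}\le v_r\}\quad(1\le l\le d),\qquad S_{d+1}=n\int f_d .\]
Take the product as $\zeta_i$. Then $|S_l-S_{l+1}|$ is the left side of \eqref{short} if $l<d$ and $k_l\le B$, and it is the left side of \eqref{long} otherwise.

The quantity $\|K^kf-\int f\|_1$ is nonincreasing in $k$. By \eqref{mix}, it is at most $c\int\chi$ for $k\ge B$. Replacing every $P_l$ by $K^{k_l}$ turns $\int f_d$ into $C(\bv;\bh)$, so $|\int f_d-C(\bv;\bh)|\le c\int\chi$. Altogether, outside an event of probability $2dBe^{-\lambda}$,
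\[|S_1-nC(\bv;\bh)|\le c\,(Z+B\log n+B\lambda).\]
We apply this to all $\bh$ with $h_d\le H$ and all $\bv\in\{0,1/n,\dots,1\}^d$. There are at most $n^{d/s}(n+1)^d$ such pairs. If $\lambda$ is a large multiple of $\log n$, the exceptional events have total probability at most $\frac12n^{-2-1/s}$. By monotonicity in $\bv$, the bound extends to all of $I^d$ at an additional cost of $d$. Combining it with \eqref{Z} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{orbit}]
(a) By \eqref{run} and the Borel-Cantelli lemma along the powers of $2$, almost surely $\Lambda_N\le N^s\log N$ for all large $N$. Here we use $1/s>1$. So, for large $n$ and all $H\le n^{1/s}$, we have $\Lambda_{H+2n}\le y$ with $y=c(B+H^s)\log n$. For those $H$ with $y\le n$, we apply Lemma \ref{key} and sum over $H$ and $n$. By the Borel-Cantelli lemma, almost surely,
\begin{equation}\label{as}
n\Delta_{n,H}\le c\,(n^\beta+H^s)\log^2n
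\end{equation}
for all large $n$ and all these $H$. For the remaining $H$ the inequality is trivial, since $\Delta_{n,H}\le1$. Now use \eqref{margins}.

(b) Write $H=H_n$, and note that $H\ge n^{1+\delta}$. For $A\ge1$, take $y=AH^s$. By \eqref{run}, $\PP(\Lambda_{H+2n}>y)\le cA^{-1/s}$. If $y>n$, then $nD_{n,H}\le y$. Otherwise Lemma \ref{key} applies, with $\ell\le y/\delta$. By \eqref{margins}, $nD_{n,H}/H^s$ is bounded in probability.

For the lower bound, let $0<\eps<1$, $k=\lfloor\eps H^s\rfloor$ and $r=\lfloor(1-b)H/4\rfloor$. Take $t_*=H$ in \eqref{gaps}. By the ergodic theorem, $\PP(t_r\ge H/2)\to1$. By \eqref{gaps}, there is $c_2=c_2(s)>0$ such that, for large $n$,
\[\PP(L_i\le2k\text{ for all }i\le r)\le\exp(-c_2\eps^{-1/s}).\]
Suppose that $t_r\ge H/2$ and that $L_i>2k$ for some $i\le r$. For large $n$, the time $h=t_i-2k$ lies in $[d-1,H]$. It starts a run of $2k$ zeros, so $U_{h+j}\le z_k$ for $0\le j<k$. Choose
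\[\bh=(0,1,\dots,d-2,h),\qquad u_1=\dots=u_{d-1}=1,\qquad u_d=F_n(F^{-1}(z_k)).\]
Since $k\le n$, we have $C_n(\bu;\bh)\ge k/n$, whereas $C(\bu;\bh)=u_d\le z_k+\|F_n-F\|_\infty$. Here $z_k=o(k/n)$, by \eqref{zk} and $H/n\to\infty$. Also $\|F_n-F\|_\infty=o(k/n)$ almost surely, by \eqref{margins} and \eqref{as} with $H=d-1$. Hence
\[\liminf_{n\to\infty}\PP(nD_{n,H}\ge\eps H^s/2)\ge1-\exp(-c_2\eps^{-1/s}),\]
and the right side tends to $1$ as $\eps\to0$.

(c) The error $D_{n,H}$ is nondecreasing in $H$. If $H_n=o(n^{1/s})$, apply the upper bound in (b) to $\max\{H_n,\lceil n^{(1+\beta)/(2s)}\rceil\}$. Otherwise $H_n\ge\eps n^{1/s}$ along a subsequence, for some $\eps\in(0,1)$. The lower bound in (b), applied to $\lfloor\eps n^{1/s}\rfloor$, then rules out convergence.
\end{proof}

\begin{rmk}\label{grid}
The approximation $C_{m,n}$ of Lopes and Pumi replaces the end points of the intervals forming $T^{-h}[0,y]$, where $y=F_n^{-1}(v)$, by interpolated values. Suppose that the grid is fine enough for each end point to move by at most $3^{-h}/n$. As a map of the circle, $T^h$ is $3^h$-Lipschitz. So an orbit point is counted differently only if $T^h$ sends it within $1/n$ of $\{0,y,1\}$. This neighborhood has $\mu$-measure at most $cn^{s-1}$, and therefore $|C_{m,n}-C_n|\le c\,(n^{s-1}+\Delta_{n,H})$ for $h\le H$. All the upper bounds in Theorem \ref{orbit} thus hold for $C_{m,n}$ as well.
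\end{rmk}

\section{Conclusions}

Read backwards in time, an MP process with $s\in(0,1)$ is a stochastically monotone Markov chain. For increasing observables, this yields a perturbation bound for its copulas that depends on neither the lags nor the dimension. It also yields a finite approximation whose error is $O(m^{-1}\log^2m)$ for all of them at once.

The same monotonicity determines how far the orbit approximation of Lopes and Pumi can be pushed. In a fixed dimension and with exact branches, it converges in probability uniformly over the lags up to $H_n$ precisely when $H_n=o(n^{1/s})$. Its error has exact order $H_n^s/n$ in the range of Theorem \ref{orbit}(b). We do not claim that the logarithmic factors in Theorems \ref{main} and \ref{orbit}(a) are optimal, or that the constants are uniform in $s$.

\subsubsection*{References}
\small
\begin{description}
\item[] Abate, A., Redig, F. and Tkachev, I. (2014). ``On the Effect of Perturbation of Conditional Probabilities in Total Variation''. {\slshape Statistics and Probability Letters}, \textbf{88}, 1-8.
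\item[] Bahsoun, W., Bose, C. and Duan, Y. (2015). ``Rigorous Pointwise Approximations for Invariant Densities of Non-Uniformly Expanding Maps''. {\slshape Ergodic Theory and Dynamical Systems}, \textbf{35}, 1028-1044.
\item[] Daley, D.J. (1968). ``Stochastically Monotone Markov Chains''. {\slshape Z. Wahrscheinlichkeitstheorie verw. Gebiete}, \textbf{10}, 305-317.
\item[] Darsow, W.F., Nguyen, B. and Olsen, E.T. (1992). ``Copulas and Markov Processes''. {\slshape Illinois Journal of Mathematics}, \textbf{36}, 600-642.
\item[] Dedecker, J. (2010). ``An Empirical Central Limit Theorem for Intermittent Maps''. {\slshape Probability Theory and Related Fields}, \textbf{148}, 177-195.
\item[] Dedecker, J., Dehling, H. and Taqqu, M.S. (2015). ``Weak Convergence of the Empirical Process of Intermittent Maps in $L^2$ under Long-Range Dependence''. {\slshape Stochastics and Dynamics}, \textbf{15}. arXiv:1311.5873.
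\item[] Dedecker, J., Gou\"ezel, S. and Merlev\`ede, F. (2010). ``Some Almost Sure Results for Unbounded Functions of Intermittent Maps and Their Associated Markov Chains''. {\slshape Ann. Inst. H. Poincar\'e Probab. Statist.}, \textbf{46}, 796-821.
\item[] Gordin, M.I. (1969). ``The Central Limit Theorem for Stationary Processes''. {\slshape Soviet Mathematics Doklady}, \textbf{10}, 1174-1176.
\item[] Haydn, N. and Nicol, M. (2021). ``Erd\H{o}s-R\'enyi Laws for Exponentially and Polynomially Mixing Dynamical Systems''. arXiv:2103.00645.
\item[] Korepanov, A., Wei, Y. and Wormell, C. (2026). ``Rigorous and Effective Numerics for Liverani-Saussol-Vaienti Maps''. arXiv:2610.01879.
\item[] Lasota, A. and Yorke, J.A. (1982). ``Exact Dynamical Systems and the Frobenius-Perron Operator''. {\slshape Transactions of the American Mathematical Society}, \textbf{273}, 375-384.
\item[] Liverani, C., Saussol, B. and Vaienti, S. (1999). ``A Probabilistic Approach to Intermittency''. {\slshape Ergodic Theory and Dynamical Systems}, \textbf{19}, 671-685.
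\item[] Lopes, S.R.C. and Pumi, G. (2013). ``Copulas Related to Manneville-Pomeau Processes''. {\slshape Brazilian Journal of Probability and Statistics}, \textbf{27}, 322-356. arXiv:1109.2628.
\item[] Melbourne, I. (2009). ``Large and Moderate Deviations for Slowly Mixing Dynamical Systems''. {\slshape Proceedings of the American Mathematical Society}, \textbf{137}, 1735-1741.
\item[] Pianigiani, G. (1980). ``First Return Map and Invariant Measures''. {\slshape Israel Journal of Mathematics}, \textbf{35}, 32-48.
\item[] Pollicott, M. and Sharp, R. (2009). ``Large Deviations for Intermittent Maps''. {\slshape Nonlinearity}, \textbf{22}, 2079-2092.
\item[] Schilling, R.L., Song, R. and Vondra\v{c}ek, Z. (2012). {\slshape Bernstein Functions: Theory and Applications}. 2nd ed., Berlin: De Gruyter.
\item[] Thaler, M. (1980). ``Estimates of the Invariant Densities of Endomorphisms with Indifferent Fixed Points''. {\slshape Israel Journal of Mathematics}, \textbf{37}, 303-314.
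\item[] Wormell, C. (2021). ``Efficient Computation of Statistical Properties of Intermittent Dynamics''. arXiv:2106.01498.
\item[] Young, L.-S. (1999). ``Recurrence Times and Rates of Mixing''. {\slshape Israel Journal of Mathematics}, \textbf{110}, 153-188.
\end{description}
\end{document}
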